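\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\ball}{\mathcal{B}}

\begin{document}

\title{On Cut Values of Transshipment Games\\ on Homogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limiting order quantities of large transshipment coalitions have so far been described for a single transportation cost. This note allows the costs to form any vertex-transitive metric. The single cost is replaced by a pooling cost $\tau$: the least cost of reaching unboundedly many partners, capped at the sum of the unit underage and overage costs. For $\tau>0$ and conditionally i.i.d.\ demands with finite mean and interval support, we characterize the subsequential limits of the optimal quantities and of the equal core allocations. With independent demands, the quantities tend to the mean for every such distribution if and only if $\tau$ is at most the smaller of the two unit costs, and for every symmetric one if and only if $\tau$ is at most twice that cost. For the normal distribution alone, the second cut is exact on networks of at most quadratic growth, but need not be exact on expanders.
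\end{abstract}

\section{Introduction}

Newsvendors who can move leftover stock to one another insure each other against uncertain demand, and this changes what they order (see \citet{Paterson2011} for a survey). The associated cooperative game has a non-empty core \citep{Slikker2005}, so it is natural to ask what a very large coalition orders. Let $g$ and $\tg$ be the unit underage and overage costs. For independent normal demands and one transportation cost $t$ between all pairs, \citet[Theorem 5]{HKH2013} prove that the optimal quantity tends to the mean when $t/2\le\min(g,\tg)$, and to an explicit demand quantile otherwise. \citet{HKH2014} extend the analysis to general demands whose average has vanishing variance, and \citet{Huang2010} study large decentralized systems.

All of these limit results concern a single transportation cost. For general metric costs, \citet{Foussoul2024} give approximation guarantees in a robust model, and \citet{Fafe2026} propose a heuristic modelled on the single-cost optimality condition. The process flexibility literature (e.g.\ \citet{Chou2011} and \citet{Li2026}) compares sparse and complete networks for given capacities. To our knowledge, the limit of the optimal quantities and the cut value have not been determined for networks. This note addresses both for networks in which all locations look alike, such as rings, tori, hypercubes, regular hierarchies and Cayley graphs.

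Section 2 sets up the games. Section 3 proves an inequality that reduces such a network to the single-cost model with an adjusted demand distribution. Its error depends only on the number of partners within a given cost, and is of the best possible order. Section 4 contains the main results. Theorem \ref{lim} gives the limit of the optimal quantities for conditionally i.i.d.\ demands. Theorem \ref{cuts} gives, for independent demands, the exact cut values for convergence to the mean over all admissible distributions, over the symmetric ones, and, under quadratic growth, for the normal one. Theorem \ref{expander} shows that the growth condition cannot be omitted. Section 5 treats the equal core allocation.

Several ideas are borrowed. Describing transshipment through an adjusted demand is due to \citet{Zhang2005}. The proof of Theorem \ref{cuts}(c) adapts the rounding argument of \citet{AW1990} for random fields; see \citet{Ayuso2026} for another adaptation to hard constraints. Other tools are credited where they are used.

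\section{Cooperative Transshipment Games}

Let $N$ be a set of $n$ newsvendors with selling price $r$, purchasing cost $c$ and salvage value $\nu$, where $\nu<c<r$. Put
\[
g=r-c,\qquad \tg=c-\nu,\qquad w=g+\tg,\qquad R=g/w .
\]
Moving a unit from $i$ to $j$ costs $t_{ij}\ge0$. We assume $t_{ii}=0$, $t_{ij}=t_{ji}$ and $t_{il}\le t_{ij}+t_{jl}$. Newsvendor $i$ chooses a quantity $X_i\in\mathbb R$ and then observes an integrable demand $D_i$. With $y=\mathbf D-\mathbf X$, its shortage is $y_i^+$ and its surplus is $y_i^-$.

A \emph{plan} is a matrix $W\ge0$ of shipments. It is \emph{direct} if $\sum_jW_{ij}\le y_i^-$ and $\sum_iW_{ij}\le y_j^+$ for all $i$ and $j$. The value of a coalition $S\subseteq N$ is $\dot J_S=\max_{\mathbf X}J_S(\mathbf X)$, where
\[
J_S(\mathbf X)=\E\Big[\sum_{i\in S}\big(r\min(X_i,D_i)+\nu y_i^--cX_i\big)+\max_{W\text{ direct}}\sum_{i,j\in S}(w-t_{ij})W_{ij}\Big].
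\]
An allocation of $\dot J_N$ is in the core if it gives every $S$ at least $\dot J_S$.

It will be useful to vary the penalty for a shortage. The \emph{residual} of a plan is the vector $L$ with $L_j=y_j-\sum_iW_{ij}+\sum_iW_{ji}$. For $s\ge0$ let
\begin{gather*}
C_s(y)=\min_{W\ge0}\Big\{\sum_{i,j}t_{ij}W_{ij}+s\sum_jL_j^+\Big\},\\
U_s=\{u\in[0,s]^N:\ u_j-u_i\le t_{ij}\text{ for all }i,j\}.
\end{gather*}
We call the elements of $U_s$ \emph{prices}. The first lemma is standard.

\begin{lemma}\label{dual}
We have $C_s(y)=\max_{u\in U_s}u\cdot y$. The minimum defining $C_s(y)$ is attained by a direct plan that uses only links with $t_{ij}\le s$.
\end{lemma}

\begin{proof}
The identity is linear programming duality. Among the optimal plans choose one with least $\sum W_{ij}$. No location both receives and sends, since by the triangle inequality it could be bypassed. If a location received more than $y_j^+$ or sent more than $y_i^-$, one of its shipments could be reduced without raising the objective. Reducing a shipment with $t_{ij}>s$ would lower the objective.
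\end{proof}

A direct plan has objective value $s\sum y_j^+-\sum(s-t_{ij})W_{ij}$. Hence
\begin{equation}\label{profit}
J_N(\mathbf X)=\E\Big[\sum_{i\in N}(gD_i+\tg y_i)-C_w(y)\Big],
\end{equation}
and the same formula holds within every coalition. In particular $J_N$ is concave.

\subsection{Games with Identical Agents on a Network}

A network is \emph{homogeneous} if, for all $i$ and $j$, some cost-preserving permutation of $N$ takes $i$ to $j$. All networks below are homogeneous. Thus
\[
k(s)=|\{j:\ t_{ij}\le s\}|
\]
does not depend on $i$. The \emph{$s$-graph} joins distinct locations with $t_{ij}\le s$. We write $\ball(i,\ell)$ for the set of locations within $\ell$ steps of $i$ in this graph, so that $|\ball(i,\ell)|\le k(s)^\ell$.

Throughout, the demands are i.i.d.\ conditionally on a common factor $\Theta$, and the law of $(\Theta,D_i)$ does not depend on $n$. By de Finetti's theorem this covers every infinite exchangeable sequence of demands. It does not cover negative correlation. Let $F$ be the cdf of a single demand $D$, let $\mu$ be its mean, and let $G$ be the cdf of $M=\E[D\mid\Theta]$. For independent demands we take $\Theta$ constant, so that $M=\mu$. Define
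\[
\psi_s(x)=\frac1n\,\E\,C_s(\mathbf D-x\one).
\]
By concavity, averaging an optimal vector over the symmetries of the network gives a constant optimal vector. From now on $X_n$ denotes any optimal common quantity in the network of size $n$. By (\ref{profit}) it is a minimizer of
\begin{equation}\label{obj}
\tg x+\psi_w(x).
\end{equation}

\section{Expected Transshipment Costs}

The function $\psi_s$ is convex. Since $U_s$ contains $0$ and $s\one$ and lies in $[0,s]^N$,
\begin{equation}\label{sandwich}
s(\mu-x)^+\le\psi_s(x)\le s\,\E(D-x)^+ .
\end{equation}
For $s>0$ it follows that $F_s(x)=1+\psi_s'(x+)/s$ is a cdf with mean $\mu$, that it is supported in the convex hull of the support of $F$, and that
\[
\psi_s(x)=s\int(z-x)^+\,dF_s(z).
\]
We call $F_s$ the \emph{adjusted demand} at level $s$. It depends only on the links cheaper than $s$, because the other constraints of $U_s$ are redundant. If there are no such links, then $F_s=F$.

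We record two more properties. For $s<s'$ we have $(s/s')U_{s'}\subseteq U_s\subseteq U_{s'}$, and so
\begin{equation}\label{cont}
0\le\psi_{s'}(x)-\psi_s(x)\le(s'-s)\,\E(D-x)^+ .
\end{equation}
The map $u\mapsto s\one-u$ preserves $U_s$, and so
\begin{equation}\label{reflect}
C_s(-y)=C_s(y)-s\sum_iy_i .
\end{equation}
Thus changing the signs of demands and quantities interchanges $g$ and $\tg$. If the demands are independent and symmetric about $\mu$, then (\ref{reflect}) shows that $\psi_s(\mu+z)+sz/2$ is even in $z$. Equivalently, $F_s$ is symmetric about $\mu$.

To compare $\psi_w$ with $\psi_s$ we ship in two rounds. The first round uses the penalty $s$, and the second matches what is left over along links of cost at most $s$. The leftovers are dependent, so we need a first round in which each demand has limited influence. The following contraction is of the type studied by \citet{CT1980}.

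\begin{lemma}\label{stable}
Fix $\varepsilon>0$ and let $h(z)=sz^++\varepsilon z^2$. All plans minimizing $\sum t_{ij}W_{ij}+\sum h(L_j)$ have the same residual $L(y)$. They satisfy
\[
\sum t_{ij}W_{ij}+s\sum L_j^+\le C_s(y)+\varepsilon\|y\|_2^2 ,
\]
and $\|L(y)-L(y')\|_1\le\|y-y'\|_1$ for all $y$ and $y'$.
\end{lemma}

\begin{proof}
The problem is a convex quadratic program bounded below, so it has a solution. The residual is unique because $h$ is strictly convex. The first inequality follows by comparison with the plan of Lemma \ref{dual}, which has $|L_j|\le|y_j|$.

Let $W$ and $W'$ be optimal for $y$ and $y'$, with residuals $L$ and $L'$. The optimality conditions give $u_j\in\partial h(L_j)$ with $u_j-u_i\le t_{ij}$, and with equality when $W_{ij}>0$. They give $u'$ likewise. Let $Q=\{i:u_i>u_i'\}$. By strict convexity, $L_i\ge L_i'$ on $Q$ and $L_i\le L_i'$ off $Q$.

If $i\in Q$, $j\notin Q$ and $W_{ij}>0$, then $u_j'-u_i'>u_j-u_i=t_{ij}$, which is impossible. So $W$ ships nothing out of $Q$. In the same way $W'$ ships nothing into $Q$. Therefore
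\[
\sum_i(L_i-L_i')^+=\sum_{i\in Q}(L_i-L_i')\le\sum_{i\in Q}(y_i-y_i')\le\sum_i(y_i-y_i')^+ .
\]
Add the same inequality with $y$ and $y'$ interchanged.
\end{proof}

The next lemma is a bilinear form of the inequality of \citet{ES1981}.

\begin{lemma}\label{cov}
Let $D_1,\dots,D_n$ be independent with variance $\sigma^2$, and let $V$ and $V'$ be $\mathbb R^n$-valued functions of them. Suppose that changing one demand by $z$ changes $V$ by at most $|z|$ in $\|\cdot\|_1$, and $V'$ by at most $|z|/k$ in $\|\cdot\|_\infty$. Then $|\sum_i\operatorname{Cov}(V_i,V_i')|\le n\sigma^2/k$.
\end{lemma}

\begin{proof}
Let $v_l=\E[V\mid D_1,\dots,D_l]$, and define $v_l'$ likewise. The sum of covariances equals $\sum_l\E\,(v_l-v_{l-1})\cdot(v_l'-v_{l-1}')$. Condition on $D_1,\dots,D_{l-1}$, and let $D_l^*$ be an independent copy of $D_l$. The $l$th term becomes
\[
\tfrac12\,\E\,\big(v_l(D_l)-v_l(D_l^*)\big)\cdot\big(v_l'(D_l)-v_l'(D_l^*)\big).
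\]
Its absolute value is at most $\E(D_l-D_l^*)^2/(2k)=\sigma^2/k$.
\end{proof}

\begin{theorem}\label{pool}
Let $\sigma^2=\E\operatorname{Var}(D\mid\Theta)<\infty$. On every homogeneous network, for all $x$ and all $0\le s\le w$,
\begin{equation}\label{poolineq}
0\le\psi_w(x)-\psi_s(x)-(w-s)\,\E(M-x)^+\le\frac{2(w-s)\sigma}{\sqrt{k(s)}} .
\end{equation}
If only $\E|D|<\infty$ is assumed, the same holds with the upper bound $2w\big[k^{-1/4}+\E(|D|-k^{1/4})^+\big]$, where $k=k(s)$.
\end{theorem}

\begin{proof}
By conditioning on $\Theta$ and using Jensen's inequality, it suffices to prove (\ref{poolineq}) for independent demands. Let $y=\mathbf D-x\one$. Both $U_s$ and $U_s+(w-s)\one$ lie in $U_w$. So $C_w(y)\ge C_s(y)+(w-s)(\sum y_i)^+$, which gives the lower bound.

For the upper bound take $W$ and $L$ from Lemma \ref{stable}. By uniqueness, $L(y)$ commutes with the symmetries of the network. Hence $a=\E L_i^+$ and $b=\E L_i^-$ do not depend on $i$. Since $\sum L_i=\sum y_i$, we have $a-b=\mu-x$. Put $m=\max(a,b)$, $k=k(s)$ and $\delta=\sigma/\sqrt k$.

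Let $P_{ij}=1/k$ if $t_{ij}\le s$, and $P_{ij}=0$ otherwise. This matrix is symmetric and doubly stochastic. Put $A=PL^+$ and $B=PL^-$. By Lemma \ref{stable}, each of $L^+,L^-,A,B$ qualifies as $V$ in Lemma \ref{cov}. Any $1$-Lipschitz function applied to the coordinates of $A$ or of $B$ qualifies as $V'$. By homogeneity, each of
\[
\operatorname{Var}A_i,\quad\operatorname{Var}B_i,\quad
\big|\operatorname{Cov}\big(L_i^-,\min(A_i,m)\big)\big|,\quad
\big|\operatorname{Cov}\big(L_i^+,(B_i-m)^+\big)\big|
\]
is therefore at most $\delta^2$. In particular $\E(A_i-m)^+\le\frac12\E|A_i-a|\le\delta/2$, and likewise $\E(B_i-m)^+\le\delta/2$.

Suppose that $m>0$, and define the second round by
\[
W_{ij}'=\frac{L_i^-P_{ij}L_j^+}{\max(m,A_i,B_j)} .
\]
It sends at most $L_i^-$ from $i$ and delivers at most $L_j^+$ to $j$, at unit cost at most $s$. From
\[
\frac1{\max(m,A_i,B_j)}\ge\frac1{\max(m,A_i)}+\frac1{\max(m,B_j)}-\frac1m
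\]
we get
\[
m\sum_{i,j}W_{ij}'\ge\sum_iL_i^-\min(A_i,m)-\sum_jL_j^+(B_j-m)^+ .
\]
Taking expectations gives
\[
\frac1n\,\E\sum W_{ij}'\ge\frac{b(a-\delta/2)-a\delta/2-2\delta^2}{m}\ge\min(a,b)-\delta-\frac{2\delta^2}m .
\]
The left side is also non-negative. Hence
\begin{equation}\label{left}
\frac1n\,\E\Big[\sum L_j^+-\sum W_{ij}'\Big]\le(a-b)^++\min\Big(m,\ \delta+\frac{2\delta^2}m\Big)\le(\mu-x)^++2\delta .
\end{equation}
If $m=0$, the final bound holds with $W'=0$. Evaluating the plan $W+W'$ with penalty $w$ gives
\[
C_w(y)\le C_s(y)+\varepsilon\|y\|_2^2+(w-s)\Big[\sum L_j^+-\sum W_{ij}'\Big].
\]
Take expectations, apply (\ref{left}), and let $\varepsilon\to0$.

For the last statement, truncate the demands to $[-k^{1/4},k^{1/4}]$. This changes the middle expression in (\ref{poolineq}) by at most $2w\,\E(|D|-k^{1/4})^+$, and it makes $\sigma\le k^{1/4}$.
\end{proof}

The order $k^{-1/2}$ cannot be improved. With a single cost $t<w$ we have $k(t)=n$ and $C_w(y)=t\sum y_i^++(w-t)(\sum y_i)^+$. For independent normal demands, $s=t$ and $x=\mu$, the middle expression in (\ref{poolineq}) then equals $(w-t)\sigma/\sqrt{2\pi n}$.

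\section{Optimal Quantities}

We begin with a bound for coalitions of finite size.

\begin{theorem}\label{rate}
Let the demands be independent and symmetric about $\mu$, with variance $\sigma^2$. If $0\le s/2<\min(g,\tg)$, then
\[
|X_n-\mu|\le\frac{2(w-s)\sigma}{\big(\min(g,\tg)-s/2\big)\sqrt{k(s)}} .
\]
\end{theorem}

\begin{proof}
Let $f(x)=\tg x+\psi_s(x)+(w-s)(\mu-x)^+$. The even convex function $\psi_s(\mu+z)+sz/2$ is least at $z=0$. Hence $f(x)-f(\mu)\ge(\min(g,\tg)-s/2)|x-\mu|$. By Theorem \ref{pool} and the optimality of $X_n$, we have $f(X_n)-f(\mu)\le2(w-s)\sigma/\sqrt{k(s)}$.
\end{proof}

To go further we study the prices, using the lattice arguments of \citet{Topkis1978}. The set $U_s$ is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$. Since $u\vee u'+u\wedge u'=u+u'$, so is the set of maximizers of $u\cdot y$. Let $u^s(x)$ be the largest maximizer for $y=\mathbf D-x\one$. The number $-\E u_i^s(x)$ does not depend on $i$ and is a subgradient of $\psi_s$ at $x$. That is,
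\begin{equation}\label{subgrad}
s\big(1-F_s(x)\big)\le\E u_i^s(x)\le s\big(1-F_s(x-)\big).
\end{equation}

\begin{lemma}\label{prices}
Let $0<s\le w$.
\begin{enumerate}
\item[(a)] If $s\le s'$ and $x\ge x'$, then $u^s(x)\le u^{s'}(x')$.
\item[(b)] If $\E u_i^s(x)>\tg$, then $X_n\ge x$.
\item[(c)] Let $u$ maximize $u\cdot y$ on $U_s$. If $u_i<s$, the sum of $y$ over $T=\{j:u_j=u_i-t_{ij}\}$ is at most $0$. If $u_i>0$, the sum of $y$ over $T'=\{j:u_j=u_i+t_{ij}\}$ is at least $0$. Both sets contain $i$.
\item[(d)] If $x<x'$, then $F_s(x')-F_s(x-)\ge\frac12\Prob(x<D<x')^{k(3s/4)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $u,u'$ for the two price vectors and $y\le y'$ for the two data vectors. Since $u\wedge u'\in U_s$, we have $y\cdot(u-u')^+\ge0$, and so $y'\cdot(u-u')^+\ge0$. Thus $u\vee u'\in U_{s'}$ is optimal for $y'$, and it equals $u'$ by maximality.

(b) By (a), $\E u_i^w(x)>\tg$. So (\ref{obj}) has a negative subgradient at $x$.

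(c) If $j\in T$ and $u_j-u_l=t_{jl}$, then $u_i-u_l=t_{ij}+t_{jl}\ge t_{il}$, which forces $l\in T$. Also $u_j\le u_i<s$ on $T$. So all prices on $T$ can be raised by a small common amount, and the first claim follows. The second is symmetric.

(d) Suppose that $x<D_j<x'$ for every $j$ with $t_{ij}\le3s/4$. By Jensen's inequality this event has probability at least $\Prob(x<D<x')^{k(3s/4)}$. Members of $T$ have $t_{ij}\le u_i$, and members of $T'$ have $t_{ij}\le s-u_i$. So on this event (c) forces $u_i^s(x)\ge3s/4$ and $u_i^s(x')\le s/4$. Now use (a) and (\ref{subgrad}).
\end{proof}

Consider now a sequence of homogeneous networks with sizes $n\to\infty$, and add the index $n$ to $k$, $\psi_s$ and $F_s$. The sequence has \emph{pooling cost} $\tau\in[0,w]$ if
\[
\sup_nk_n(s)<\infty\ \text{ for }s<\tau,\qquad k_n(s)\to\infty\ \text{ for }\tau<s<w .
\]
By a diagonal argument over rational $s$, every sequence has a subsequence with a pooling cost. We assume below that $\tau>0$.

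By (\ref{sandwich}) the distributions $F_{n,\tau}$ are tight, so they converge weakly along a further subsequence. No further subsequence is needed when the cheap links settle down. This is an instance of the locality of linear programs (cf.\ \citet{KMW2006}).

\begin{lemma}\label{local}
Suppose that for every $s<\tau$ and every $\ell$, the ball $\ball(i,\ell)$ of the $s$-graph, with its costs, is the same up to isomorphism for all large $n$. Then $F_{n,\tau}$ converges weakly.
\end{lemma}

\begin{proof}
By (\ref{cont}) and truncation, it suffices to show that $\psi_{n,s}(x)$ converges for $s<\tau$ and bounded demands. Restrict the plans to the $s$-graph. By Lemma \ref{dual}, some optimal plan $W^*$ has $\|W^*\|_2^2\le\|y\|_2^2=O(n)$. The subgradient with entries $t_{ij}+s1_{\{L_i>0\}}-s1_{\{L_j>0\}}$ has squared norm at most $4s^2nk_n(s)$.

Run $\ell$ steps of the projected subgradient method from $W=0$ with step size $\ell^{-1/2}$. By the usual estimate for this method, the objective at the average iterate exceeds $C_s(y)$ by at most
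\[
\frac{\|W^*\|_2^2+4s^2nk_n(s)}{2\sqrt\ell}=O\big(n/\sqrt\ell\big).
\]
The share $\sum_jt_{ij}W_{ij}+sL_i^+$ of location $i$ in this objective depends only on the costs and demands in $\ball(i,\ell)$. Its expectation is thus constant for large $n$. Since $\ell$ is arbitrary, $\psi_{n,s}(x)$ is a Cauchy sequence.
\end{proof}

Call $F$ \emph{admissible} if it has a finite mean and its support is a non-degenerate interval. A $q$-quantile of a cdf $H$ is a point $x$ with $H(x-)\le q\le H(x)$; when it is unique we denote it by $H^{-1}(q)$. The following is the first main result.

\begin{theorem}\label{lim}
Let $F$ be admissible, let the networks have pooling cost $\tau>0$, and let $F_{n,\tau}\to\hat F$ weakly. Put $\gamma=\tau/w$. Then $X_n$ converges to the unique $R$-quantile $X_\infty$ of
\[
\gamma\hat F+(1-\gamma)G .
\]
For independent demands, $X_\infty$ is given by the following table.
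\begin{center}
\begin{tabular}{cc|c}
Limit & Cut & $X_\infty$\\ \hline\hline
Above the mean & $\tau\,(1-\hat F(\mu))>\tg$ & $\hat F^{-1}(1-\tg/\tau)$\\
Below the mean & $\tau\,\hat F(\mu-)>g$ & $\hat F^{-1}(g/\tau)$\\
At the mean & otherwise & $\mu$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Let $H=\gamma\hat F+(1-\gamma)G$. For $x<x'$ we have
\[
\psi_{n,\tau}(x)=\tau\int_x^{x'}\big(1-F_{n,\tau}(z)\big)\,dz+\psi_{n,\tau}(x').
\]
By (\ref{sandwich}) the last term tends to $0$ as $x'\to\infty$, uniformly in $n$. Hence $\psi_{n,\tau}(x)\to\tau\int(z-x)^+d\hat F(z)$. If $\tau<w$, apply Theorem \ref{pool} with $\tau<s<w$, let $n\to\infty$, and then let $s\downarrow\tau$ using (\ref{cont}). Whether $\tau<w$ or $\tau=w$, we obtain
\begin{equation}\label{limit}
\psi_{n,w}(x)\to w\int(z-x)^+\,dH(z).
\end{equation}
The convergence is locally uniform by convexity, and the $X_n$ are bounded by (\ref{sandwich}). So every limit point of $X_n$ minimizes $\tg x+w\int(z-x)^+dH(z)$. That is, it is an $R$-quantile of $H$.

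Both $\hat F$ and $G$ are carried by the support of $F$. Since $k_n(3\tau/4)$ is bounded, Lemma \ref{prices}(d) shows that $\hat F$ gives positive mass to every non-degenerate closed subinterval of that support. Thus $\hat F$ and $H$ have unique $q$-quantiles for $0<q<1$.

For independent demands, $G$ is the unit mass at $\mu$. The first two cuts then say that $H(\mu)<R$ and $H(\mu-)>R$ respectively. Solving for the quantile in each case gives the table.
\end{proof}

The cuts in the table involve $\hat F$, which may depend on the cheap links in a complicated way. The second main result gives exact cuts in terms of $\tau$ alone. We say that the networks have \emph{at most quadratic growth} if for each $s<\tau$ there is a constant $\alpha$ such that $|\ball(i,\ell)|\le\alpha\ell^2$ in the $s$-graph, for all $n$ and all $\ell\ge1$.

\begin{theorem}\label{cuts}
Let the demands be independent, and fix any sequence of homogeneous networks with pooling cost $\tau>0$.
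\begin{enumerate}
\item[(a)] $X_n\to\mu$ for every admissible $F$ if and only if $\tau\le\min(g,\tg)$.
\item[(b)] $X_n\to\mu$ for every symmetric admissible $F$ if and only if $\tau/2\le\min(g,\tg)$.
\item[(c)] If the networks have at most quadratic growth and $F$ is a given normal distribution, then $X_n\to\mu$ if and only if $\tau/2\le\min(g,\tg)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Every subsequence has a further subsequence to which Theorem \ref{lim} applies. The numbers $1-\hat F(\mu)$ and $\hat F(\mu-)$ are at most $1$. If $F$ is symmetric, so is $\hat F$, and they are at most $1/2$. In each case the last row of the table applies.

For necessity we may assume, by (\ref{reflect}), that the inequality fails for $\tg$. In each part we fix some $s<\tau$ and put $K=\sup_nk_n(s)$. Neighbours and balls refer to the $s$-graph.

\medskip\noindent\emph{Necessity in (a).} Take $\tg<s<\tau$. Let $F$ spread mass $\varepsilon$ uniformly over $[0,1]$ and mass $1-\varepsilon$ uniformly over $[1,1+\varepsilon]$. Then $\mu=1-\varepsilon^2/2$. If all demands in $\ball(i,1)$ exceed $1$, Lemma \ref{prices}(c) gives $u_i^s(1)=s$. So $\E u_i^s(1)\ge s(1-\varepsilon)^K>\tg$ for small $\varepsilon$. By Lemma \ref{prices}(b), $X_n\ge1>\mu$ for all $n$.

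\medskip\noindent\emph{Necessity in (b).} Take $2\tg<s<\tau$. Let $D_i=\pm\xi_i^m$, where $\xi_i$ is uniform on $(0,1)$ and the sign is fair and independent. This law is symmetric and admissible, with $\mu=0$. For $\delta>0$ put $u=u^s(-\delta)$ and $u'=u^s(\delta)$, so that $u\ge u'$. Call $i$ \emph{split} if $u_i>u_i'$.

The demands have a density and $U_s$ is a polytope, so the maximizers are almost surely unique. Symmetry then gives $\E u_i+\E u_i'=s$, and hence
\[
\E u_i'\ge\frac s2\big(1-\Prob(i\text{ is split})\big).
\]
By Lemma \ref{prices}(b), we get $X_n\ge\delta$ once this probability is small enough, uniformly in $n$.

We claim that a split location $i$ with $|D_i|\ge4K\delta$ has a split neighbour $j$ with $|D_j|\ge|D_i|/(4K)$. Suppose that $D_i>0$. Since $u_i'<s$, Lemma \ref{prices}(c) applies to $u'$ and $\mathbf D-\delta\one$. We have $D_i-\delta\ge D_i/2$ and $|T|\le K$. So some $j\in T\setminus\{i\}$ has $D_j-\delta\le-D_i/(2K)$, and thus $D_j\le-D_i/(4K)$. This $j$ is split, because
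\[
u_j\ge u_i-t_{ij}>u_i'-t_{ij}=u_j' .
\]
If $D_i<0$, argue in the same way with $u$ and $T'$.

Fix $\ell$. Suppose that all $|D_j|$ in $\ball(i,\ell)$ are at least $4K\delta$, and that any two of them differ by a factor of more than $4K$. If $i$ is split, the claim then yields a path of $\ell$ steps from $i$ along which $|D_j|$ strictly increases. We count such paths as in the analysis of random greedy algorithms \citep{NO2008}, and obtain
\[
\Prob(i\text{ is split})\le\frac{K^\ell}{(\ell+1)!}
+K^{2\ell}\,\Prob\Big(\Big|\log\frac{\xi_1}{\xi_2}\Big|\le\frac{\log4K}m\Big)
+K^\ell(4K\delta)^{1/m}.
\]
Choose $\ell$ large, then $m$ large, and then $\delta$ small.

\medskip\noindent\emph{Necessity in (c).} Take $2\tg<s<\tau$. By shifting and scaling we may take $F$ standard normal. For $\Lambda\subseteq N$ let $C_\Lambda^+(y)$ be the maximum of $\sum_{i\in\Lambda}u_iy_i$ over $u\in U_s$ with $u=s$ off $\Lambda$. Define $C_\Lambda^-(y)$ likewise, with $u=0$ off $\Lambda$. The maximizers $u^{\Lambda,+}$ and $u^{\Lambda,-}$ depend only on the restriction of $y$ to $\Lambda$, and they are unique for almost every $y$.

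Let $\Lambda\subseteq\Lambda'$. The maximum and the minimum of $u^{\Lambda,+}$ and $u^{\Lambda',+}$ are feasible for the problems $C_\Lambda^+$ and $C_{\Lambda'}^+$ respectively, and they have the same sum as these two vectors. So both are optimal, and uniqueness gives $u^{\Lambda',+}\le u^{\Lambda,+}$. Similarly $u^{\Lambda,-}\le u^{\Lambda',-}$. Taking $\Lambda'=N$ shows that the unrestricted maximizer lies between $u^{\Lambda,-}$ and $u^{\Lambda,+}$. Thus
\[
d_i^\Lambda=u_i^{\Lambda,+}-u_i^{\Lambda,-}
\]
lies in $[0,s]$ and decreases as $\Lambda$ grows.

Put $\kappa_n(\ell)=\E\,d_i^{\ball(i,\ell)}(\mathbf D)$. By symmetry, $\E u_i^{\ball(i,\ell),-}(\mathbf D)=(s-\kappa_n(\ell))/2$. Shifting the demands in the ball by $\delta$ changes their law by at most $\delta K^{\ell/2}$ in total variation. Therefore
\begin{equation}\label{shift}
\E u_i^s(\delta)\ge\frac{s-\kappa_n(\ell)}2-s\delta K^{\ell/2}.
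\end{equation}
Pass to a subsequence along which, for every $\ell$, $\kappa_n(\ell)\to\kappa(\ell)$ and $|\ball(i,\ell)|$ is eventually a constant $v(\ell)$. The numbers $\kappa(\ell)$ decrease to a limit $\kappa$. It suffices to prove that $\kappa=0$. Indeed, (\ref{shift}) and Lemma \ref{prices}(b) then give a $\delta>0$ with $X_n\ge\delta$ for all large $n$ in the subsequence.

If $v$ is bounded, some ball is eventually a whole component of the $s$-graph. The prices outside it impose no constraint, so $\kappa=0$.

Suppose that $v(\ell)\to\infty$. Since $v(\ell)\le\alpha\ell^2$, infinitely many $\ell$ satisfy $\sqrt{v(\ell)}-\sqrt{v(\ell-1)}\le2\sqrt\alpha$. For each such $\ell$ choose $n$ so large that, for all $j\le2\ell$, the balls of radius $j$ have size $v(j)$ and $|\kappa_n(j)-\kappa(j)|\le1/\ell$. Fix a location $o$ and put
\[
\Lambda=\ball(o,\ell),\qquad\partial\Lambda=\Lambda\setminus\ball(o,\ell-1),\qquad\bar d=\frac1{|\Lambda|}\sum_{i\in\Lambda}d_i^\Lambda .
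\]
Then $|\partial\Lambda|\le4\sqrt{\alpha|\Lambda|}$. All limits below are taken along these $\ell$.

We first show that $\bar d(\mathbf D)\to\kappa$ in probability. Fix $j$. All but $K^j|\partial\Lambda|=o(|\Lambda|)$ locations $i\in\Lambda$ have $\ball(i,j)\subseteq\Lambda$, and for them $d_i^\Lambda\le d_i^{\ball(i,j)}$. The variables $d_i^{\ball(i,j)}$ are bounded and have mean $\kappa_n(j)$, and each is independent of all but $K^{2j}$ of the others. By Chebyshev's inequality, $\E(\bar d-\kappa(j))^+\to0$. As $j$ is arbitrary, $\E(\bar d-\kappa)^+\to0$. On the other hand, $\Lambda\subseteq\ball(i,2\ell)$ for $i\in\Lambda$, so $\E\bar d\ge\kappa-1/\ell$. Hence $\E|\bar d-\kappa|\to0$.

Now let $y(z)=\mathbf D+z|\Lambda|^{-1/2}\one$. On $\Lambda$, the density of $y(z)$ relative to $\mathbf D$ has second moment $e^{z^2}$. By the Cauchy--Schwarz inequality and boundedness, $\E\,\bar d(y(z))\to\kappa$ for each $z$.

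Let $e_i=\min(s,\min_{j\notin\Lambda}t_{ij})$. Then $e\in U_s$, with $e=0$ off $\Lambda$ and $e=s$ on $\Lambda\setminus\partial\Lambda$. The maps $u\mapsto u\wedge e$ and $u\mapsto u\vee(s\one-e)$ produce feasible prices for $C_\Lambda^-$ and $C_\Lambda^+$ respectively. Within $\Lambda$ they change $u$ only on $\partial\Lambda$. So
\[
|C_\Lambda^+(y)-C_\Lambda^-(y)|\le s\sum_{i\in\partial\Lambda}|y_i| .
\]
The function $z\mapsto(C_\Lambda^+-C_\Lambda^-)(y(z))$ is Lipschitz, with derivative $|\Lambda|^{1/2}\,\bar d(y(z))$ almost everywhere. Hence, for every $Z>0$,
\[
\int_0^Z\E\,\bar d(y(z))\,dz\le\frac{s|\partial\Lambda|}{|\Lambda|^{1/2}}\big(2+Z|\Lambda|^{-1/2}\big).
\]
In the limit, $\kappa Z\le8s\sqrt\alpha$. Since $Z$ is arbitrary, $\kappa=0$.
\end{proof}

Some restriction on the network is needed in part (c). On a good expander the prices cannot be often at their maximum and often at their minimum in the same realization. This is akin to the flatness of Lipschitz functions on expanders \citep{PSY2013}.

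\begin{theorem}\label{expander}
Let the demands be independent and normal, and suppose that $t<w<2t$ and $t/2<\min(g,\tg)$. There is a sequence of vertex-transitive graphs of fixed degree on which, with $t_{ij}$ equal to $t$ times the graph distance, $X_n\to\mu$. This sequence has $\tau=w$, so $\tau/2>\min(g,\tg)$ whenever $g\ne\tg$.
\end{theorem}

\begin{proof}
Take $F$ standard normal. Choose $\theta\in(0,1)$ such that $\eta=t/2+3w\theta<\min(g,\tg)$, and put $\lambda=\theta^4/2$. For each prime $p\equiv1\pmod4$, \citet{LPS1988} construct arbitrarily large connected $(p+1)$-regular Cayley graphs whose adjacency eigenvalues, other than $p+1$, have modulus at most $2\sqrt p$. Fix $p$ with $2\sqrt p/(p+1)\le\lambda$. By the expander mixing lemma, if no edge joins two sets of vertices, one of them has at most $\lambda n$ elements.

Fix $x$ with $|x|<\theta$, and let $y=\mathbf D-x\one$. With probability tending to one, the following all hold: $\|y\|_2^2\le2n$; at most $\theta n$ coordinates have $|y_i|\le\theta$; and the fraction $q$ of positive coordinates is within $\theta$ of $1/2$. We work on this event.

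Almost surely $u=u^w(x)$ is a vertex of $U_w$. Each coordinate is then tied by tight constraints to a coordinate equal to $0$ or $w$, so it lies in $\{0,w-t,t,w\}$. Let $N_a=\{i:u_i=a\}$. By Lemma \ref{prices}(c), $y_i>0$ implies $u_i\ge t$, and $y_i<0$ implies $u_i\le w-t$. So the average price is
\[
\bar u=tq+(w-t)\big(|N_w|+|N_{w-t}|\big)/n .
\]
No edge joins $N_0$ and $N_w$. Suppose that $|N_w|\le\lambda n$. Lowering the prices on $N_w\cup N_{w-t}$ by $w-t$ gives a vector in $\{0,t\}^N\subseteq U_w$. By the optimality of $u$,
\[
\theta\big(|N_{w-t}|-\theta n\big)\le\sum_{i\in N_{w-t}}|y_i|\le\sum_{i\in N_w}y_i\le n\sqrt{2\lambda}=\theta^2n .
\]
Thus $|N_{w-t}|\le2\theta n$ and $\bar u\le\eta$. Symmetrically, $|N_0|\le\lambda n$ gives $\bar u\ge w-\eta$. So, with probability tending to one, $\bar u\notin(\eta,w-\eta)$.

Every subsequence has a further one along which $\psi_{n,w}$ converges to a convex function $\psi$. By the Efron--Stein inequality, $C_w(\mathbf D-x\one)/n$ has variance at most $w^2/n$. These random convex functions of $x$ therefore converge to $\psi$ in probability. Their subgradients $-\bar u$ converge in probability to $\psi'(x)$ wherever it exists. Hence $-\psi'(x)\notin(\eta,w-\eta)$ at all such points with $|x|<\theta$.

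By symmetry, $-\psi'\le w/2$ for $x>0$ and $-\psi'\ge w/2$ for $x<0$. It follows that $-\psi'\le\eta<\tg$ on $(0,\theta)$, and $-\psi'\ge w-\eta>\tg$ on $(-\theta,0)$. So $0$ is the only minimizer of $\tg x+\psi(x)$, and $X_n\to0$.
\end{proof}

\subsection{Interpretation of the Cut Values}

Links cheaper than the pooling cost smooth demand locally, turning $F$ into $\hat F$. At any cost above $\tau$, a location reaches so many partners that it can offset its remaining imbalance, unless the coalition as a whole is long or short. Theorem \ref{lim} gives these two effects the weights $\gamma$ and $1-\gamma$. We describe four cases.

\paragraph{One cost per edge and growing degree.}
For a single cost $0<t<w$ we have $\tau=t$ and $\hat F=F$. With independent normal demands, the table gives the limits in Theorem 5 of \citet{HKH2013}. We also have $\tau=t$ and $\hat F=F$ on every sequence of connected vertex-transitive graphs whose degrees tend to infinity, when shipping costs $t$ per edge. Hypercubes are an example. The limits are then the same as on the complete graph, even if most pairs of locations are too far apart to trade.

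\paragraph{A common factor.}
On the same networks, let the demands be jointly normal with variance $\sigma^2$ and common correlation $\rho>0$. Then $G$ is normal with variance $\rho\sigma^2$. With $\Phi$ the standard normal cdf, $Y_\infty=(X_\infty-\mu)/\sigma$ solves
\[
R=\gamma\Phi(Y_\infty)+(1-\gamma)\Phi\big(Y_\infty/\sqrt\rho\big).
\]
The limit is the mean only if $R=1/2$. The table of \citet{HKH2013} should therefore be read with $\rho=0$.

\paragraph{Regions.}
Let the locations form groups of a fixed size $m$, with cost $t_0$ inside a group and cost $t$ between groups, where $t_0<t<w$. Then $\tau=t$, and $C_t$ splits over the groups. This gives
\[
\hat F=(t_0/t)F+(1-t_0/t)F^{(m)},
\]
where $F^{(m)}$ is the cdf of the average of $m$ demands. For independent normal demands the cut depends on neither $t_0$ nor $m$, although the limit beyond the cut does.

\paragraph{Bounded degree.}
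On rings and square tori with a fixed cost $t>0$ per edge, we have $\tau=w$ and at most quadratic growth. Let the demands be independent and normal. By Lemma \ref{local} and Theorem \ref{lim}, the quantities converge. By Theorem \ref{cuts}(c), the limit is the mean only if $g=\tg$, however small $t$ is. The number of links is not the only cause. For $t=2$, $\tg=1.2$ and $g=1.8$, the limit differs from the mean on tori, but equals it on the bounded-degree graphs of Theorem \ref{expander}. We do not know the exact cut for normal demands on tori of dimension three or more.

\section{Formula for Equal Core Allocations}

On a network the value of a coalition depends on its shape as well as its size. The equal allocation $\beta_n=\dot J_N/n$ is nevertheless in the core, by the duality argument of \citet{Chen2009}.

To see this, note that the one-sided derivatives of $-\psi_w$ at $X_n$ are the expected coordinates of the largest and the smallest optimal price vectors. So a fixed convex combination $u$ of these two vectors has $\E u_i=\tg$ for all $i$. By homogeneity $\E[u_iD_i]$ does not depend on $i$. The restriction of $u$ to a coalition $S$ is a feasible price vector for $S$. Thus (\ref{profit}) and Lemma \ref{dual} give
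\[
J_S(\mathbf X)\le\sum_{i\in S}\E\big[gD_i+(\tg-u_i)(D_i-X_i)\big]=|S|\,\big(w\mu-\E[u_iD_i]\big).
\]
Equality holds for $S=N$ at the optimal common quantity. Hence $\dot J_S\le|S|\beta_n$ for every $S$.

By (\ref{profit}), $\beta_n=g\mu+\tg(\mu-X_n)-\psi_{n,w}(X_n)$. Under the assumptions of Theorem \ref{lim}, the locally uniform convergence in (\ref{limit}) gives
\[
\lim_{n\to\infty}\beta_n=g\mu+\tg(\mu-X_\infty)-\tau\int(z-X_\infty)^+d\hat F(z)-(w-\tau)\,\E(M-X_\infty)^+ .
\]
For independent normal demands and $\hat F=F$, this reduces in all three rows of the table to $g\mu-\tau\sigma\phi(Y_\infty)$, where $\phi$ is the standard normal pdf.

\begin{thebibliography}{99}

\bibitem[Aizenman and Wehr(1990)]{AW1990}
M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Communications in Mathematical Physics}, 130:489--528, 1990.

\bibitem[Ayuso Ventura et~al.(2026)]{Ayuso2026}
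I. Ayuso Ventura, L. Chiarini, T. Helmuth, and E. Powell. Imry--Ma phenomenon for the hard-core model on $\mathbb Z^2$. arXiv:2601.05798, 2026.

\bibitem[Chen and Zhang(2009)]{Chen2009}
X. Chen and J. Zhang. A stochastic programming duality approach to inventory centralization games. \emph{Operations Research}, 57:840--851, 2009.

\bibitem[Chou et~al.(2011)]{Chou2011}
M.~C. Chou, G.~A. Chua, C.-P. Teo, and H. Zheng. Process flexibility revisited: the graph expander and its applications. \emph{Operations Research}, 59:1090--1105, 2011.

\bibitem[Crandall and Tartar(1980)]{CT1980}
M.~G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the American Mathematical Society}, 78:385--390, 1980.

\bibitem[Efron and Stein(1981)]{ES1981}
B. Efron and C. Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9:586--596, 1981.

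\bibitem[Fafe and Goyal(2026)]{Fafe2026}
S. Fafe and V. Goyal. Multi-location newsvendor: an interpretable inventory policy. arXiv:2611.28596, 2026.

\bibitem[Foussoul and Goyal(2024)]{Foussoul2024}
A. Foussoul and V. Goyal. Distributionally robust newsvendor on a metric. arXiv:2410.12134, 2024.

\bibitem[Hezarkhani et~al.(2013)]{HKH2013}
B. Hezarkhani, W. Kubiak, and B. Hartman. On transshipment games with identical newsvendors. arXiv:1303.5934, 2013.

\bibitem[Hezarkhani et~al.(2014)]{HKH2014}
B. Hezarkhani, W. Kubiak, and B. Hartman. Asymptotic behavior of optimal quantities in symmetric transshipment coalitions. \emph{Operations Research Letters}, 42:438--443, 2014.

\bibitem[Huang and So\v{s}i\'{c}(2010)]{Huang2010}
X. Huang and G. So\v{s}i\'{c}. Repeated newsvendor game with transshipments under dual allocations. \emph{European Journal of Operational Research}, 204:274--284, 2010.

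\bibitem[Kuhn et~al.(2006)]{KMW2006}
F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. In \emph{Proceedings of SODA}, 2006.

\bibitem[Li et~al.(2026)]{Li2026}
W. Li, X. Niu, Y. Wei, and J. Xu. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995, 2026.

\bibitem[Lubotzky et~al.(1988)]{LPS1988}
A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8:261--277, 1988.

\bibitem[Nguyen and Onak(2008)]{NO2008}
H.~N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In \emph{Proceedings of FOCS}, 2008.

\bibitem[Paterson et~al.(2011)]{Paterson2011}
C. Paterson, G. Kiesm\"uller, R. Teunter, and K. Glazebrook. Inventory models with lateral transshipments: a review. \emph{European Journal of Operational Research}, 210:125--136, 2011.

\bibitem[Peled et~al.(2013)]{PSY2013}
R. Peled, W. Samotij, and A. Yehudayoff. Lipschitz functions on expanders are typically flat. \emph{Combinatorics, Probability and Computing}, 22:566--591, 2013.

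\bibitem[Slikker et~al.(2005)]{Slikker2005}
M. Slikker, J. Fransoo, and M. Wouters. Cooperation between multiple news-vendors with transshipments. \emph{European Journal of Operational Research}, 167:370--380, 2005.

\bibitem[Topkis(1978)]{Topkis1978}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

\bibitem[Zhang(2005)]{Zhang2005}
J. Zhang. Transshipment and its impact on supply chain members' performance. \emph{Management Science}, 51:1534--1539, 2005.

\end{thebibliography}

\end{document}
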